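\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\fs}{f^*}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wid}{\mathsf{width}}
\newcommand{\swid}{\mathsf{width}^{\mathrm{sw}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
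\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Degree-$k$ Multicalibration Needs Exactly $k$ Linear Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiaccurate predictor can be as simple as logistic regression: one linear combination of the hypotheses, or \emph{score}, followed by a link function. Low-degree multicalibration strengthens multiaccuracy at little statistical cost, but it is obtained by boosting, and the number of scores that the predictor reads grows with the desired accuracy. \emph{How many scores does a multicalibrated predictor need?}

We show that degree-$k$ multicalibration needs exactly $k$ scores for binary labels, and exactly $(l-1)\binom{l+k-2}{k-1}$ for $l$ labels. This many suffice for every distribution, every finite hypothesis class and every error $\alpha>0$. With one fewer, there is a distribution on which no link function achieves small error. For binary labels, the lower bound already applies to the moment sandwiching inequalities that motivate the notion, however they are obtained, and we determine the tradeoff between scores and error. The stronger notions are far more expensive. Sandwiching all convex Lipschitz functions takes $\Theta(\alpha^{-1/2})$ scores, full multicalibration with bins of length $\delta$ takes exactly $1/\delta$ at small error, and smooth multicalibration takes polynomially many in $1/\alpha$.
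\end{abstract}

\section{Introduction}

Multi-group fairness asks that a predictor be trustworthy on each of many overlapping subpopulations, described by a class $\mC$ of functions $c:\X\to[0,1]$. The basic requirement is \emph{multiaccuracy} \cite{HKRR18,KGZ19}: the residual $\y-f(\x)$ should be nearly uncorrelated with every $c\in\mC$. \emph{Multicalibration} \cite{HKRR18} asks for the same on every level set of $f$.

Gopalan, Kim, Singhal and Zhao \cite{GKSZ22} placed a hierarchy between these two notions. A binary predictor is \emph{degree-$k$ multicalibrated} if
\[
\big|\E[c(\x)\,f(\x)^{d-1}(\y-f(\x))]\big|\le\alpha\qquad\text{for all }c\in\mC,\ 1\le d\le k.
\]
Their main theorem is a \emph{moment sandwiching bound}. On every subpopulation, the first $k$ moments of such a predictor are at most those of the Bayes optimal predictor $\fs$, up to a small error. Thus degree $2$ already rules out overconfidence. They also show that the low levels of the hierarchy need few samples, and they argue that these levels cost about as much as multiaccuracy.

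One advantage of multiaccuracy is left out of this comparison. As \cite{GKSZ22} point out, multiaccuracy is the optimality condition of logistic regression over $\mC$. It can therefore be achieved by a model that computes a single score $h=\sum_c\lambda_c c$ and applies a link function to it. Their algorithm for the higher levels is a boosting procedure, which consults a new member of $\mC$ in each of $O(1/\alpha^2)$ rounds. The result has the form
\[
f(x)=g\big(h_1(x),\dots,h_r(x)\big),\qquad h_1,\dots,h_r\in\mathrm{span}(\mC),
\]
with $r=O(1/\alpha^2)$. We call $r$ the \emph{width} of the predictor. If $\mC$ is the last hidden layer of a neural network, the width is the number of logits, and $g$ accounts for the softmax and any recalibration applied afterwards.

Boosting gives this same bound for degree $2$, for degree $k$ and for smooth multicalibration. It does not tell us whether the simplicity of logistic regression is lost at the second level of the hierarchy, lost gradually, or not lost at all. This leads to our question:
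\begin{center}
\emph{How many linear scores are needed at each level of the multicalibration hierarchy?}
\end{center}

\section{Overview of Contributions}

We show that the width is governed by the number of linearly independent weight functions. There are three main contributions.
\begin{enumerate}[(1)]
\item We determine the width of every level of the hierarchy exactly, for every number of labels. It stays bounded as $\alpha\to0$, and it strictly increases from each level to the next.
\item We show that, for binary labels, no other route to moment sandwiching is narrower. Each additional moment costs one additional score.
\item We show that smooth and full multicalibration have polynomially large width. So the advantage of low degree is unbounded even for binary labels.
\end{enumerate}
The lower bounds allow arbitrary randomized links, chosen with full knowledge of the distribution. The matching upper bounds are attained by deterministic predictors.

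\paragraph{Organization of manuscript.}
The rest of this section explains the ideas, states the results and discusses related work. Section~\ref{sec:defs} gives the definitions. Section~\ref{sec:upper} constructs narrow predictors for any weight class. Sections~\ref{sec:lower}, \ref{sec:sandwich} and~\ref{sec:top} prove Theorems~\ref{res:exact}, \ref{res:sandwich} and~\ref{res:top}, respectively.

\subsection{Beyond Logistic Regression}
\label{sec:vignette}

Consider binary labels. For $\lambda\in\R^k$, let $P_\lambda(p)=\sum_{d=1}^k\lambda_dp^d/d$, and define a probability density on $[0,1]$ by
\begin{equation}\label{eq:gibbs}
\nu_\lambda(p)\ \propto\ \exp\big(P_\lambda(p)/\alpha\big).
\end{equation}
Since $\alpha\nu_\lambda'=P_\lambda'\nu_\lambda$, integration by parts shows that for every $y\in[0,1]$,
\begin{equation}\label{eq:parts}
\E_{\bp\sim\nu_\lambda}\Big[\sum_{d=1}^k\lambda_d\,\bp^{d-1}(y-\bp)\Big]=\alpha\big(1-(1-y)\nu_\lambda(1)-y\,\nu_\lambda(0)\big)\le\alpha .
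\end{equation}
Suppose an auditor tests a signed combination of the degree-$k$ constraints, with coefficients $\Lambda_{dc}$. We can use these same coefficients to form $k$ scores $\lambda_d(x)=\sum_c\Lambda_{dc}c(x)$. By \eqref{eq:parts}, a prediction drawn from $\nu_{\lambda(x)}$ passes this particular audit, whatever the labels are. Brouwer's theorem provides a matrix $\Lambda$ that is the \emph{worst} audit for its own predictor. That predictor passes every audit, and it has width $k$.

The lower bound runs this reasoning in reverse. Take independent real features $t,z_1,\dots,z_k$, and let
\[
\fs=t+a\sum_{d=1}^k z_d\,t^{d-1}
\]
for a small $a>0$. Then $\fs$ is nearly the root of the decreasing function $p\mapsto t-p+a\sum_dz_dp^{d-1}$, and this function is a legitimate degree-$k$ audit. To pass it, a predictor must be much closer to $\fs$ than $a$. But $k-1$ scores miss some direction of $z$, and $\fs$ varies by an amount of order $a$ along that direction.

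\subsection{Width Across the Hierarchy}

\begin{result}[Informal]\label{res:exact}
For $l$ labels, let $N=(l-1)\binom{l+k-2}{k-1}$, so that $N=k$ when $l=2$. For every distribution, every finite $\mC$ and every $\alpha>0$, there is a $(\mC,\alpha)$-degree-$k$ multicalibrated predictor of width $N$. There are a distribution and a class of affine hypotheses for which no predictor of width $N-1$ achieves error below a constant $\alpha_0(k,l)>0$.
\end{result}

For example, a softmax layer has $l-1$ independent logits, whereas degree $2$ needs $l(l-1)$. No choice of weights for such a layer, followed by any recalibration of its output, can guarantee degree-$2$ multicalibration with respect to the layer's inputs.

The exact lower bound needs real-valued hypotheses, since one score of unlimited precision can encode any number of Boolean ones. If the scores are bounded and the link has Lipschitz constant polynomial in $1/\alpha$, then $\Omega(N)$ scores are necessary for Boolean classes too (Proposition~\ref{prop:boolean}).

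\subsection{The Price of Moment Sandwiching}

A user might want only the conclusion of the sandwiching theorem, namely multiaccuracy together with the inequalities $\E[c f^d]\le\E[c(\fs)^d]+d\alpha$. These conditions are one-sided and convex in $f$, so one might expect them to be cheaper. They are not.

\begin{result}[Informal]\label{res:sandwich}
For binary labels and $L=\ln(1/\alpha)$, sandwiching the first $k$ moments and degree-$k$ multicalibration both have width
\[
\Theta\big(L\cdot\ln(1+k/L)\big)
\]
whenever $\alpha\le1/\mathrm{poly}(k)$. Both have width exactly $k$ once $\alpha$ is exponentially small in $k$. Sandwiching all convex $1$-Lipschitz functions has width $\Theta(\alpha^{-1/2})$.
\end{result}

\subsection{The Advantage of Low Degree}

\begin{result}[Informal]\label{res:top}
For binary labels, full multicalibration with bins of length $\delta$ has width exactly $1/\delta$ at small error, and swap multicalibration has width $\Theta(1/\alpha)$. For a fixed number $l$ of labels, smooth multicalibration requires width $\tilde\Omega(\alpha^{-2+8/(l+3)})$.
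\end{result}

So the $O(l/\alpha^2)$ bound given by the algorithm of \cite{GKSZ22} can be improved to a constant at every fixed degree. For smooth multicalibration, its exponent is optimal in the limit of many labels. Smooth multicalibration at a fixed $l$ is the one case in which our bounds do not match. For $l=2$, we place its width between $\tilde\Omega(\alpha^{-2/5})$ and $O(\alpha^{-1/2})$.

\subsection{Discussion and Related Works}

The closest works count scores for guarantees related to loss minimization. Gopalan, Hu, Kim, Reingold and Wieder \cite[Section 7.4]{GHK23} give a distribution on which the single-index models they consider cannot achieve calibrated multiaccuracy. Hu, Tian and Yang \cite{HTY25} build omnipredictors for single-index models from a number of scores polynomial in the inverse error. Bateni et al.\ \cite{BHH26} remove the dependence on the error. They show that $l-1$ scores are sufficient, and in general necessary, for omniprediction against norm-bounded linear comparators. Our results show that multicalibration behaves differently from omniprediction, since the count grows with the degree and is unbounded at the top of the hierarchy. We know of no earlier bound for degree $k\ge2$ that is independent of both $\alpha$ and $|\mC|$, and of no lower bound that grows with $k$.

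Other costs of multicalibration are better understood. Collina, Lu, Noarov and Roth \cite{CLNR26} determine its sample complexity for binary labels. Their proof uses threshold groups to force a multicalibrated predictor close to $\fs$, and we use the same device for full multicalibration. An early form of this step is the Pythagorean identity of \cite[Appendix A]{GKSZ22}. Casacuberta et al.\ \cite{CGK26} reduce multicalibration to polynomially many calls to a multiaccuracy oracle. Gopalan et al.\ \cite{GOR24} show that uniformly approximating all convex Lipschitz functions takes $\tilde\Theta(\alpha^{-2/3})$ basis functions. Theorem~\ref{res:sandwich} gets below this number by adapting the basis to the distribution.

Several of our tools are standard. Passing a single known audit for all labels, as in \eqref{eq:parts}, is the basic step of defensive forecasting and forecast hedging \cite{VTS05,KF08,FH21} and of online multicalibration \cite{GJN22}. Those algorithms respond to a long sequence of audits, which we replace by one fixed point. Lemma~\ref{lem:stein} is a form of the van Trees inequality \cite{GL95}. The low numerical rank of the monomials is classical \cite{BT17}. The second part of Proposition~\ref{prop:fit} uses the duality behind regularized maximum entropy estimation \cite{DPS07}.

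A narrow multicalibrated predictor can be fit from few samples, and a narrow sandwiched predictor can be found by convex optimization (Proposition~\ref{prop:fit}). We do not know a polynomial-time algorithm for finding a multicalibrated predictor of optimal width.

\section{Defining the Width of a Predictor}
\label{sec:defs}

\paragraph{Notation.}
We follow \cite{GKSZ22}. Random variables are in boldface, $(\x,\y)\sim\mD$, and labels are standard basis vectors of $\R^l$. A predictor maps $\X$ to the simplex $\Delta_l$, and $\fs(x)=\E[\y\mid\x=x]$. Inside expectations we write $f$ for $f(\x)$, and likewise for $c$ and $\fs$. Unmarked norms are Euclidean, and all functions are measurable.

Given a class $\mW$ of weight functions $w:\Delta_l\to[0,1]^l$, a predictor is \emph{$(\mC,\mW,\alpha)$-multicalibrated} if
\[
\big|\E[c\,\ip{w(f)}{\y-f}]\big|\le\alpha\qquad\text{for all }c\in\mC,\ w\in\mW.
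\]
We call this expectation the \emph{violation} of the constraint $(c,w)$. Degree $k$ uses the class $\mW_k$ of weights whose coordinates are polynomials of degree less than $k$, each with coefficients of total absolute value at most $1$. Smooth multicalibration uses the class $\mL$ of weights with $\norm{w(p)-w(p')}_\infty\le\norm{p-p'}_1$.

For binary labels we write predictions, labels and weights as scalars in $[0,1]$. A scalar weight $w$ corresponds to the vector weight $(w,0)$. In this setting $\mW_k=\{1,p,\dots,p^{k-1}\}$, and $\mL$ consists of the $1$-Lipschitz weights. Full multicalibration with $1/\delta\in\mathbb N$ uses the class $\mI_\delta$ of indicators of the bins $[(j-1)\delta,j\delta)$, where the last bin includes $1$. \emph{Swap} multicalibration \cite{GKR23} requires $\E\big[\max_{c}|\E[c\,(\y-f)\mid f]|\big]\le\alpha$.

\paragraph{Width.}
Throughout, $\mC$ is finite, and $u(x)=(c(x))_{c\in\mC}$ is the vector of hypothesis values. We write $\bu=u(\x)$.

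\begin{definition}
A \emph{score} is a linear combination of members of $\mC$. A predictor has \emph{width $r$} if it equals $g(h_1(x),\dots,h_r(x))$ for some scores $h_i$ and some \emph{link} $g$. A \emph{randomized} link also reads a seed $\omega$ that is independent of $(\x,\y)$, and expectations are then also taken over $\omega$.

We let $\wid(\mW,\alpha)$ be the least $r$ such that, for all $\X$, $\mD$ and finite $\mC$, some deterministic predictor of width $r$ is $(\mC,\mW,\alpha)$-multicalibrated.
\end{definition}

The residual $\y-f$ lies in $H=\{v\in\R^l:\sum_iv_i=0\}$, so a weight matters only through its orthogonal projection onto $H$. Let $\dim\mW$ be the dimension of the span of the projected weights. For $\mW_k$, this span consists of all polynomial maps $\Delta_l\to H$ of degree less than $k$. Hence
\[
\dim\mW_k=(l-1)\binom{l+k-2}{k-1}.
\]

\paragraph{Sandwiching.}
\begin{definition}
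Let $\Phi$ be a family of convex functions on $[0,1]$. A binary predictor is \emph{$(\mC,\Phi,\alpha)$-sandwiched} if for all $c\in\mC$ and $\phi\in\Phi$,
\[
|\E[c\,(\y-f)]|\le\alpha\qquad\text{and}\qquad\E[c\,\phi(f)]\le\E[c\,\phi(\fs)]+\alpha .
\]
We let $\swid(\Phi,\alpha)$ be the least width that always suffices for this guarantee.
\end{definition}

We study $\Phi_k=\{p^d/d:1\le d\le k\}$ and the family $\Phi_{\mathrm{cvx}}$ of all convex $1$-Lipschitz functions. The lower half of the sandwich in \cite{GKSZ22} follows from multiaccuracy alone, so we do not list it. For any subgradient $\phi'$, convexity gives
\begin{equation}\label{eq:subgrad}
\E[c\,\phi(f)]-\E[c\,\phi(\fs)]\le\E[c\,\phi'(f)(f-\y)].
\end{equation}
In particular, $(\mC,\mW_k,\alpha)$-multicalibration implies $(\mC,\Phi_k,\alpha)$-sandwiching. This is the upper bound in Theorem~1 of \cite{GKSZ22}.

\section{Narrow Predictors from Fixed Points}
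\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every weight class with $1\le\dim\mW<\infty$ and every $\alpha>0$, we have $\wid(\mW,\alpha)\le\dim\mW$.
\end{theorem}

Replacing $c$ by $c'$ changes a violation by at most $\E|c-c'|$. So the theorem extends to infinite classes that have finite nets in $L_1(\mD)$, including all classes of finite VC dimension.

\subsection{Constructing the Predictor}

The proof has three steps: we build a link, fit the scores, and remove the randomness. Fix weights $w_1,\dots,w_N$, and let $B$ be the unit $\ell_1$ ball of $\R^N$. Consider a map $\lambda\mapsto\nu_\lambda$ from $B$ to distributions on $\Delta_l$. We call it an \emph{$\eps$-hedging link} if it is continuous in total variation and
\[
\E_{\bp\sim\nu_\lambda}\Big[\sum_j\lambda_j\ip{w_j(\bp)}{y-\bp}\Big]\le\eps\qquad\text{for all }\lambda\in B,\ y\in\Delta_l .
\]
By \eqref{eq:parts}, the link \eqref{eq:gibbs} is $\alpha$-hedging for the binary monomials.

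\begin{lemma}\label{lem:link}
For any weights $w_1,\dots,w_N$ and any $\eps>0$, there is an $\eps$-hedging link supported on a fixed finite set. It is $O_N(1/\eps)$-Lipschitz in total variation.
\end{lemma}
\begin{proof}
Let $\eta=\eps/5$, and let $G$ be a finite $\eta$-net of $\Delta_l$ in $\ell_1$. For $\sigma\in B$, consider the payoff $\sum_j\sigma_j\ip{w_j(p)}{y-p}$, which is affine in $y$. For each $y$, the nearest $p\in G$ makes the payoff at most $\eta$. By the minimax theorem, some distribution $\pi_\sigma$ on $G$ has expected payoff at most $\eta$ for all $y$.

Let $S$ be a maximal $\eta$-separated subset of $B$ in $\ell_1$. Define $\nu_\lambda$ as the mixture of the $\pi_\sigma$, for $\sigma\in S$, with weights proportional to $(2\eta-\norm{\lambda-\sigma}_1)_+$. These numbers sum to at least $\eta$, and at most $5^N$ of them are nonzero. This gives the Lipschitz bound. Replacing $\sigma$ by $\lambda$ changes the payoff by at most $2\norm{\lambda-\sigma}_1\le4\eta$, so the expected payoff is at most $5\eta$.
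\end{proof}

Let $K$ be the set of matrices $\Lambda\in\R^{N\times\mC}$ with $\sum_{j,c}|\Lambda_{jc}|\le1$. For $\Lambda\in K$, the vector of scores $\Lambda u(x)$ lies in $B$.

\begin{lemma}\label{lem:fixed}
Let $\nu$ be an $\eps$-hedging link. For every $\mD$, there is $\Lambda\in K$ such that the randomized predictor $f(x)\sim\nu_{\Lambda u(x)}$ is $(\mC,\{w_1,\dots,w_N\},\eps)$-multicalibrated.
\end{lemma}
\begin{proof}
Let $T(\Lambda)_{jc}$ be the violation of $(c,w_j)$ by the predictor defined by $\Lambda$. The map $T$ is continuous by dominated convergence. Applying the hedging property for each value of $(\x,\y)$ gives
\[
\ip{\Lambda}{T(\Lambda)}=\E\Big[\sum_j(\Lambda\bu)_j\ip{w_j(f)}{\y-f}\Big]\le\eps\qquad\text{for all }\Lambda\in K.
\]
By Brouwer's theorem, some $\Lambda\in K$ equals the Euclidean projection of $\Lambda+T(\Lambda)$ onto $K$. For this matrix, $\ip{\Lambda'-\Lambda}{T(\Lambda)}\le0$ for all $\Lambda'\in K$. Therefore
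\[
\max_{j,c}|T(\Lambda)_{jc}|=\max_{\Lambda'\in K}\ip{\Lambda'}{T(\Lambda)}=\ip{\Lambda}{T(\Lambda)}\le\eps.\qedhere
\]
\end{proof}

To remove the randomness, we use a theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW51}. Given finitely many finite atomless measures $m_i$, and finitely many nonnegative functions $\theta_p$ that sum to $1$, there is a measurable partition $(B_p)$ with $m_i(B_p)=\int\theta_p\,dm_i$ for all $i$ and $p$.

Call a score $\ip{v}{u}$ \emph{generic} if $\Pr[\bu\ne\bu',\ \ip{v}{\bu}=\ip{v}{\bu'}]=0$ for independent copies $\bu,\bu'$. By Fubini's theorem, Lebesgue-almost every $v$ gives a generic score. Let $A$ be the countable set of atoms of $\bu$, and let $\mD'$ be $\mD$ conditioned on $\bu\notin A$.

\begin{lemma}\label{lem:purify}
Let $f$ be a randomized predictor with finitely many values whose first score is generic. There is a deterministic predictor on the same scores whose violation of every constraint under $\mD$ equals $\Pr[\bu\notin A]$ times that of $f$ under $\mD'$. If $\Pr[\bu\notin A]=0$, all its violations are zero.
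\end{lemma}
\begin{proof}
Write $h=(h_1,\dots,h_r)$ for the scores. By genericity, $h_1$ takes distinct values on distinct points of $A$, and it has no atoms under $\mD'$. When $h_1$ takes the value of a point $u\in A$, predict $\E[\y\mid\bu=u]$. This rule affects only a null set of $\mD'$. Every $c$ is constant on the event $\bu=u$, so the atoms contribute nothing to any violation.

For the remaining inputs, apply the theorem above to the atomless measures
\[
m_{c,i}(E)=\E_{\mD'}\big[c\cdot\y_i\cdot\one[h(\x)\in E]\big]
\]
on $\R^r$, where $\theta_p$ is the probability that the link outputs $p$. Predict $p$ on $B_p$. Under $\mD'$, the violation of $(c,w)$ is $\sum_{p,i}m_{c,i}(B_p)\ip{w(p)}{e_i-p}$, which is the same as for $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $w_1,\dots,w_N\in\mW$ whose projections form a basis of the projected span. The class $\mW$ is uniformly bounded, so its members have bounded coefficients in this basis. It therefore suffices to achieve an arbitrarily small error $2\eps$ on the basis.

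If $\Pr[\bu\notin A]=0$, Lemma~\ref{lem:purify} already does so. Otherwise, apply Lemmas~\ref{lem:link} and~\ref{lem:fixed} to $\mD'$. By continuity of $T$, we can perturb $\Lambda$ within $K$ so that its first score is generic and the error is at most $2\eps$. Now apply Lemma~\ref{lem:purify}.
\end{proof}

\subsection{Fitting Narrow Predictors}

Only the last step above uses an irregular link. With the explicit link \eqref{eq:gibbs}, the scores are the only parameters to fit.

\begin{proposition}\label{prop:fit}
Consider binary labels, $\alpha\in(0,1)$, and the link \eqref{eq:gibbs}.
\begin{enumerate}[(a)]
\item Apply Lemma~\ref{lem:fixed} to the empirical distribution of $n=O(\log(2k|\mC|/\beta)/\alpha^4)$ samples. With probability $1-\beta$, the resulting randomized predictor is $(\mC,\mW_k,2\alpha)$-multicalibrated.
\item Let $f_0$ be any $(\mC,\Phi_k,\alpha)$-sandwiched predictor, such as one found by boosting. Let $\Lambda\in K$ minimize the convex function
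\[
\E\big[Z(\Lambda\bu)-P_{\Lambda\bu}(f_0)\big],\qquad Z(\lambda)=\alpha\ln\int_0^1e^{P_\lambda(p)/\alpha}dp .
\]
Then the mean of $\nu_{\Lambda u(x)}$ is a $(\mC,\Phi_k,\alpha+\alpha\ln(e/\alpha))$-sandwiched predictor of width $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The $j$th partial derivative of $\lambda\mapsto\E_{\nu_\lambda}[\bp^{d-1}(y-\bp)]$ is $1/\alpha$ times a covariance with $\bp^j/j$. It is at most $1/(j\alpha)$ in absolute value, so this map is $(2/\alpha)$-Lipschitz. Maurer's inequality \cite{Mau16} states that for $M$-Lipschitz functions $\varphi_i$ and independent random signs,
\[
\E\sup_h\sum_i\eps_i\varphi_i(h(x_i))\le\sqrt2M\,\E\sup_h\sum_{i,j}\eps_{ij}h_j(x_i).
\]
For $h=\Lambda u$ with $\Lambda\in K$, the expectation on the right is at most $\sqrt{2n\ln(2k|\mC|)}$. Now use symmetrization, McDiarmid's inequality and a union bound over $(c,d)$. With probability $1-\beta$, all empirical violations are within $\alpha$ of the true ones, uniformly over $K$.

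(b) The gradient of the objective has entries $G_{dc}=\E[c\,(\bp^d-f_0^d)/d]$, where $\bp\sim\nu_{\Lambda\bu}$. For $\lambda\in B$,
\[
\E_{\nu_\lambda}[P_\lambda(\bp)]\ge Z(\lambda)\ge\max P_\lambda-\alpha\ln(e/\alpha).
\]
The first inequality is the nonnegativity of relative entropy. For the second, restrict the integral to an interval of length $\alpha$ containing the maximizer, and use that $P_\lambda$ is $1$-Lipschitz. Optimality over $K$ now gives $\max_{d,c}|G_{dc}|=-\ip{\Lambda}{G}\le\alpha\ln(e/\alpha)$. Replacing $\bp$ by its conditional mean preserves the first moments and, by Jensen's inequality, does not increase the others.
\end{proof}

\section{Every Level of the Hierarchy Needs More Scores}
\label{sec:lower}

\begin{theorem}[Formal restatement of Theorem~\ref{res:exact}]\label{thm:exact}
Let $\mW$ be $\mW_1$, or any class of Lipschitz weights that contains $\mW_2$ and has finite dimension. There is $\alpha_0>0$ such that $\wid(\mW,\alpha)=\dim\mW$ for all $0<\alpha<\alpha_0$. The lower bound holds for randomized links, on a single distribution with affine hypotheses.
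\end{theorem}

\subsection{What a Narrow Predictor Cannot See}

Our main examples share one template. An input is a pair $\x=(\bt,\z)$. The coordinates $\z_1,\dots,\z_N$ are independent of $\bt$ and of each other, and each has density $\cos^2(\pi s/2)$ on $[-1,1]$. The class $\mC$ consists of some functions of $t$, together with
\[
c_j^+=(1+z_j)/2\qquad\text{and}\qquad c_j^-=(1-z_j)/2\qquad(j\in[N]).
\]
Every score is then a function of $t$ plus a linear function of $z$. Hence, for a predictor $f$ of width $r$, there is an orthogonal projection $Q$ on $\R^N$ with $\tr Q\ge N-r$ such that $f$ depends only on $t$, $(I-Q)z$ and the seed $\omega$.

\begin{lemma}\label{lem:stein}
Let $S$ be a bounded function of $(I-Q)\z$ and $\omega$. For all $b\in\R^N$ and $j\in[N]$,
\[
\E\big[(\ip{b}{\z}-S)^2\big]\ge\frac{\norm{Qb}^2}{\pi^2}
\qquad\text{and}\qquad
\E\big[(\sgn\z_j-S)^2\big]\ge\frac{4Q_{jj}}{\pi^2}.
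\]
\end{lemma}
\begin{proof}
The density $\mu$ of $\z$ is continuously differentiable on $\R^N$ and has compact support. Let $\rho=-\nabla\mu/\mu$, so that $\rho_i=\pi\tan(\pi\z_i/2)$. Direct integration gives
\[
\E[\rho\rho^T]=\pi^2I,\qquad\E[\z_j\rho]=e_j,\qquad\E[\sgn(\z_j)\rho]=2e_j.
\]
Let $v$ be a unit vector in the range of $Q$. Then $S$ is constant on lines parallel to $v$, and $\partial_v\mu$ integrates to zero on each such line. So $\E[S\ip{v}{\rho}]=0$. For any bounded $Y$, Cauchy--Schwarz gives
\[
\ip{v}{\E[Y\rho]}=\E[(Y-S)\ip{v}{\rho}]\le\pi\,\E[(Y-S)^2]^{1/2}.
\]
Maximizing over $v$ yields $\E[(Y-S)^2]\ge\norm{Q\E[Y\rho]}^2/\pi^2$. Take $Y=\ip{b}{\z}$ and $Y=\sgn\z_j$.
\end{proof}

\subsection{What a Multicalibrated Predictor Must See}
\label{sec:rigid}

Let $\bt$ be a random point of $\Delta_l$, and let the functions of $t$ in $\mC$ be $1,t_1,\dots,t_l$. Let $\psi_1,\dots,\psi_N:\Delta_l\to H$ be bounded and orthonormal, in the sense that the matrix $\big(\E\ip{\psi_i(\bt)}{\psi_j(\bt)}\big)_{i,j}$ is the identity. Fix $a>0$ and $\kappa\le1/4$, and put
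\[
F_z(p)=a\sum_jz_j\psi_j(p),\qquad Y=\bt+F_\z(\bt).
\]
Call $z$ \emph{good} if $F_z$ is $\kappa$-Lipschitz and $t+F_z(t)\in\Delta_l$ for all $t$ in the support of $\bt$. Define the labels by setting $\fs=Y$ when $\z$ is good and $\fs=\bt$ otherwise. Let $\beta$ be the probability that $\z$ is not good, and let $M=2+\sup_{z,p}\norm{F_z(p)}$. We audit a predictor with the quantity
\begin{equation}\label{eq:audit}
\begin{split}
V(f)&=\E\big[\ip{\bt-f+F_\z(f)}{\y-f}\big]\\
&=\sum_i\E[\bt_i(\y_i-f_i)]-\E[\ip{f}{\y-f}]+a\sum_j\E\big[(c_j^+-c_j^-)\ip{\psi_j(f)}{\y-f}\big].
\end{split}
\end{equation}

\begin{lemma}\label{lem:rigid}
Every randomized predictor $f$ of width $r$ satisfies
\[
\frac{a^2(N-r)}{2\pi^2}\ \le\ \frac12\E\norm{Y-f}^2\ \le\ V(f)+\kappa^2a^2N+2\beta M^2 .
\]
\end{lemma}
\begin{proof}
For the first inequality, condition on $\bt=t$ and apply Lemma~\ref{lem:stein} to the $i$th coordinate of $Y-f$, with $b=a(\psi_j(t)_i)_{j\in[N]}$. Sum over $i$ and average over $t$. By orthonormality, the matrices $bb^T$ add up to $a^2I$. Hence $\E\norm{Y-f}^2\ge a^2\tr Q/\pi^2$.

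For the second inequality, we may replace $\y$ by $\fs$ in $V(f)$. When $\z$ is good,
\begin{align*}
\ip{\bt-f+F_\z(f)}{\fs-f}
&=\norm{Y-f}^2+\ip{F_\z(f)-F_\z(\bt)}{Y-f}\\
&\ge\norm{Y-f}^2-\kappa\big(\norm{Y-f}+\norm{F_\z(\bt)}\big)\norm{Y-f}\\
&\ge\tfrac12\norm{Y-f}^2-\kappa^2\norm{F_\z(\bt)}^2 .
\end{align*}
When $\z$ is not good, the left side is at least $-M^2$ and the last line is at most $M^2$. Take expectations, and use $\E\norm{F_\z(\bt)}^2\le a^2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Theorem~\ref{thm:upper}. Suppose that $\mW\supseteq\mW_2$, and let $N=\dim\mW$. A basis of the projected span consists of continuous functions, so it remains linearly independent on some finite set of interior points of $\Delta_l$. Let $\bt$ be uniform on this set, and orthonormalize the basis to get $\psi_1,\dots,\psi_N$.

For all small $a$, every $z$ is good with $\kappa=O(a)$. By \eqref{eq:audit}, a $(\mC,\mW,\alpha)$-multicalibrated predictor has $V(f)=O(\alpha)$. Here the constants depend only on $\mW$ and our choice of basis. Fix $a$ so that $\kappa^2N\le1/(4\pi^2)$. If $r\le N-1$, Lemma~\ref{lem:rigid} gives $a^2/(4\pi^2)\le O(\alpha)$, which fails for small $\alpha$.

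For $\mW_1$, let $\x$ be uniform on the unit ball of $H$. Take $\mC=\{(1\pm x_i)/2\}_{i\in[l]}$ and $\fs_i(x)=(1+x_i)/l$. A predictor of width less than $l-1$ is invariant under the reflection that negates some unit vector $v\in H$. Then $\E[\ip{v}{\x}f]=0$, whereas $\E[\ip{v}{\x}\y]=v/(l(l+1))$. So its multiaccuracy error is bounded away from zero.
\end{proof}

\subsection{Boolean Hypotheses}

The predictor of Lemmas~\ref{lem:link} and~\ref{lem:fixed} has scores in $[-1,1]$ and an $O(1/\alpha)$-Lipschitz link. Among predictors of this kind, its width is optimal up to a constant factor even for Boolean classes.

\begin{proposition}\label{prop:boolean}
Fix $k,l\ge2$ and $s\ge1$, and let $N=\dim\mW_k$. For all small $\alpha$, there are a distribution and a finite Boolean class with the following property. Suppose a degree-$k$ multicalibrated predictor with error $\alpha$ has $r$ scores with values in $[-1,1]$, and the mean of its link is $\alpha^{-s}$-Lipschitz from $\ell_\infty$ to $\ell_2$. Then $r\ge N/(4s+2)$.
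\end{proposition}
\begin{proof}
Use the example above with $a=\alpha^{1/4}$, and assume $r\le N$. Replace each hypothesis $c$ by the thresholds $\one[c\ge i/n]$ for $i\in[n]$, where $n=\lceil1/\alpha\rceil$. Their average is within $\alpha$ of $c$, so we still have $V(f)=O(\alpha)$. The second inequality of Lemma~\ref{lem:rigid} does not use the width, and it gives $\E\norm{Y-f}^2=O(\alpha)$. By Jensen's inequality, the same bound holds for the mean prediction.

Each score is a function of $t$ plus a function of $z$. Fix $t_0$, and group the points $z$ according to the cell of $h(t_0,z)$ in a grid of mesh $\alpha^{s+1/2}$. There are $O(\alpha^{-r(s+1/2)})$ groups. For each $t$, the mean prediction varies by at most $\sqrt\alpha$ within a group. Hence some function $S$ of $\bt$ and the group of $\z$ satisfies $\E\norm{Y-S}^2=O(\alpha)$.

The vector $\hat z$ with $\hat z_j=a^{-1}\E_{\bt}\ip{S-\bt}{\psi_j(\bt)}$ depends only on the group. Bessel's inequality gives $\E\norm{\z-\hat z}^2=O(\alpha/a^2)=O(\sqrt\alpha)$. So balls of radius $O(\alpha^{1/4})$, one for each group, cover half the mass of $\z$. Since $\z$ has density at most $1$, we get $\alpha^{N/4-r(s+1/2)}=\Omega(1)$. For small $\alpha$, this forces $r(s+1/2)\ge N/4$.
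\end{proof}

\section{The Width of Moment Sandwiching}
\label{sec:sandwich}

\begin{theorem}[Formal restatement of Theorem~\ref{res:sandwich}]\label{thm:sandwich}
There is an absolute constant $C$ such that the following hold for binary labels, with $k\ge2$ and $L=\ln(1/\alpha)$.
\begin{enumerate}[(a)]
\item If $\alpha\le e^{-Ck}$, then $\swid(\Phi_k,\alpha)=\wid(\mW_k,\alpha)=k$.
\item If $\alpha\le k^{-C}$, then both quantities are $\Theta(L\ln(1+k/L))$.
\item $\swid(\Phi_{\mathrm{cvx}},\alpha)=\Theta(\alpha^{-1/2})$ as $\alpha\to0$.
\end{enumerate}
The implied constants are absolute, and the lower bounds hold for randomized links.
\end{theorem}

The lower bounds share one idea. We let $\fs(x)$ minimize a convex function $\Psi_x$. This function is a nonnegative combination of terms $c(x)\phi(p)$ and $\pm c(x)p$. A sandwiched predictor must then nearly minimize $\Psi_x$ as well, so it must be close to $\fs$.

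\subsection{Bounds for the First $k$ Moments}

\begin{lemma}\label{lem:moments}
Let $k\ge2$, and let $0\le d_1<\dots<d_N<k$ be integers. Let $\sigma$ be the least eigenvalue of the matrix $\Gamma_{ij}=1/(d_i+d_j+1)$. There are $\mD$ and $\mC$ for which every $(\mC,\Phi_k,\alpha)$-sandwiched predictor of width less than $N$ has $\alpha=\Omega(\sigma^3/k^6)$.
\end{lemma}
\begin{proof}
Use the template with $\bt$ uniform on $[0,1]$, and with $1$ and $t$ in $\mC$. Note that $\sigma\le1$, and let $a=\sigma/(32\pi^2k^3)$. Define
\[
G_z(p)=a\sum_jc_j^+p^{d_j},\qquad\Psi_x(p)=\frac{p^2}{2}-tp+a\sum_jc_j^+\frac{p^{d_j+1}}{d_j+1},
\]
and let $\fs(x)$ minimize $\Psi_x$ over $[0,1]$. The function $\Psi_x$ is $1$-strongly convex. Applying the sandwiching inequalities term by term gives
\begin{equation}\label{eq:close}
\tfrac12\E[(f-\fs)^2]\le\E[\Psi_\x(f)-\Psi_\x(\fs)]\le(2+aN)\alpha\le3\alpha .
\end{equation}

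Next we compare $\fs$ with $Y=\bt-G_\z(\bt)$. The function $G_z$ takes values in $[0,ak]$ and is $ak^2$-Lipschitz, and $\Psi_x'(p)=p-t+G_z(p)$. If $t\ge ak$, then $\fs=t-G_z(\fs)$, so $|\fs-Y|\le a^2k^3$. If $t<ak$, then $t-\fs$ and $t-Y$ both lie in $[0,ak]$. Therefore
\[
\E[(\fs-Y)^2]\le a^4k^6+a^3k^3\le\frac{a^2\sigma}{16\pi^2}.
\]
Now apply Lemma~\ref{lem:stein} conditionally on $\bt$, with $b=\frac a2(\bt^{d_j})_{j\in[N]}$. Since $\tr Q\ge1$,
\[
\E[(f-Y)^2]\ge\frac{a^2\tr(Q\Gamma)}{4\pi^2}\ge\frac{a^2\sigma}{4\pi^2}.
\]
By the triangle inequality, $\E[(f-\fs)^2]\ge a^2\sigma/(16\pi^2)$. Comparing with \eqref{eq:close} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cauchy}
In Lemma~\ref{lem:moments}, suppose that the numbers $b_i=d_i+1/2$ satisfy $b_{i+1}\ge e^\gamma b_i$ for some $\gamma>0$. Then $\sigma\ge e^{-\pi^2/\gamma}/(2k^2)$.
\end{lemma}
\begin{proof}
The matrix $\Gamma_{ij}=1/(b_i+b_j)$ is a Cauchy matrix, so Cauchy's determinant formula gives
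\[
(\Gamma^{-1})_{ii}=2b_i\prod_{j\ne i}\Big(\frac{b_i+b_j}{b_i-b_j}\Big)^2\le2k\prod_{n\ge1}\coth^4(\gamma n/2).
\]
We have $\sum_{n\ge1}\ln\coth(\gamma n/2)\le\int_0^\infty\ln\coth(\gamma s/2)\,ds=\pi^2/(4\gamma)$. The claim follows from $1/\sigma\le\tr\Gamma^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}(a) and (b)]
By \eqref{eq:subgrad} and Theorem~\ref{thm:upper}, $\swid(\Phi_k,\alpha)\le\wid(\mW_k,\alpha)\le k$. By the two lemmas, any $N$ exponents with spacing $\gamma$ force width at least $N$, unless
\begin{equation}\label{eq:unless}
\alpha=\Omega\big(k^{-12}e^{-3\pi^2/\gamma}\big).
\end{equation}
For (a), take all $k$ exponents and $\gamma=1/(2k)$.

For the lower bound in (b), take $\gamma=6\pi^2/L$. Then $e^{-3\pi^2/\gamma}=\sqrt\alpha$, so \eqref{eq:unless} fails when $C$ is large. Start from $b_1=1/2$, and let $b_{i+1}$ be the least element of $\mathbb Z+1/2$ that is at least $e^\gamma b_i$. Since $b_{i+1}\le e^\gamma b_i+1$, we get $b_i\le(e^{\gamma i}-1)/\gamma$. This produces at least $\max\{1,\lfloor\ln(1+\gamma k)/\gamma\rfloor\}=\Omega(L\ln(1+k/L))$ exponents below $k$.

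For the upper bound in (b), let $n=\lceil\log_2(2/\alpha)\rceil$. If $k\le n$, the bound $k$ suffices. Otherwise, keep the monomials of degree less than $n$, and split the other degrees into blocks $[D,2D)$ for $D=n,2n,4n,\dots$. For $d$ in such a block,
\[
p^d=\sum_{i\ge0}\Big(1-\frac d{2D}\Big)^i\,q_{D,i}(p),\qquad q_{D,i}(p)=p^{2D}\,\frac{(2D\ln(1/p))^i}{i!},
\]
where $q_{D,i}(0)=0$. The functions $q_{D,i}$ are nonnegative and sum to at most $1$. So keeping only the terms with $i<n$ changes the weight by at most $2^{-n}\le\alpha/2$. The modified weights span a space of dimension at most $n(1+\lceil\log_2(k/n)\rceil)$. Apply Theorem~\ref{thm:upper} to them with error $\alpha/2$.
\end{proof}

\subsection{Bounds for All Convex Functions}
\label{sec:stair}

The following \emph{staircase example} is also used in Section~\ref{sec:top}. In the template, let $\bt$ be uniform on $[N]$, and let $\mC$ contain the thresholds $\one[t>j]$ for $0\le j<N$. Set
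\[
\fs(t,z)=\begin{cases}t/N&\text{if }z_t>0,\\(t-1)/N&\text{otherwise.}\end{cases}
\]
Thus $t$ selects one of $N$ bins, and a feature specific to that bin selects one of its endpoints.

\begin{lemma}\label{lem:stair}
In the staircase example, every randomized predictor of width $r\le N$ satisfies
\[
\E\big[|\z_\bt|\cdot|f-\fs|\big]\ge\frac{(1-r/N)^2}{8\pi^4N}.
\]
\end{lemma}
\begin{proof}
Condition on $\bt=j$. Let $S$ be $2Nf-(2j-1)$ clipped to $[-1,1]$, and let $X=|\sgn\z_j-S|\in[0,2]$. Then $|f-\fs|\ge X/(2N)$. By Lemma~\ref{lem:stein}, $\E X\ge\frac12\E X^2\ge m$, where $m=2Q_{jj}/\pi^2$. Since $\z_j$ has density at most $1$,
\[
\E[|\z_j|X]\ge\frac m8\Big(\E X-2\Pr\big[|\z_j|<m/8\big]\Big)\ge\frac{m^2}{16}=\frac{Q_{jj}^2}{4\pi^4}.
\]
Average over $j$, using $\frac1N\sum_jQ_{jj}^2\ge(\tr Q/N)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}(c)]
For the lower bound, use the staircase example and define
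\[
\Psi_x(p)=\Big(c_1^--c_1^+-2\sum_{j=1}^{N-1}\one[t>j]\Big)p+2\sum_{j=1}^{N-1}(c_j^++c_{j+1}^-)\,(p-j/N)_+ .
\]
On the $j$th bin, this function has slope $2(j-t)-z_j$. The slope is at most $-1$ to the left of bin $t$, equal to $-z_t$ on it, and at least $1$ to its right. Hence $\Psi_x(p)-\Psi_x(\fs)\ge|z_t|\,|p-\fs|$ for all $p$.

The hinge functions have nonnegative coefficients, and all the coefficients have total absolute value at most $6N$. So a $(\mC,\Phi_{\mathrm{cvx}},\alpha)$-sandwiched predictor has $\E[|\z_\bt||f-\fs|]\le6N\alpha$. Taking $N=2r$ in Lemma~\ref{lem:stair} gives $\alpha=\Omega(r^{-2})$.

For the upper bound, let $m=\lceil\alpha^{-1/2}\rceil$. Place knots at the multiples of $1/m$ and at the $(i/m)$-quantiles of $\fs(\x)$. This divides $[0,1]$ into at most $2m$ intervals. Each has length at most $1/m$, and its interior contains $\fs(\x)$ with probability at most $1/m$. By Theorem~\ref{thm:upper}, some $f$ of width at most $2m$ is multicalibrated for the indicators of these intervals, with error $\alpha/(4m)$. In particular, $f$ is multiaccurate with error $\alpha/2$.

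Given $\phi\in\Phi_{\mathrm{cvx}}$, let $\bar\phi\ge\phi$ be its piecewise linear interpolant at the knots. It is convex, and it has a subgradient that is a combination of the indicators with coefficients in $[-1,1]$. On an interval where the slope of $\phi$ increases by $s$, we have $\bar\phi-\phi\le s/(4m)$. These increases sum to at most $2$, so $\E[(\bar\phi-\phi)(\fs)]\le1/(2m^2)\le\alpha/2$. By \eqref{eq:subgrad},
\[
\E[c\,\phi(f)]\le\E[c\,\bar\phi(f)]\le\E[c\,\bar\phi(\fs)]+\alpha/2\le\E[c\,\phi(\fs)]+\alpha.\qedhere
\]
\end{proof}

\section{Comparing the Width Across Notions}
\label{sec:top}

\begin{theorem}[Formal restatement of Theorem~\ref{res:top}]\label{thm:top}
The following bounds hold, and the lower bounds allow randomized links.
\begin{itemize}
\item \emph{(Full).} For binary labels and $1/\delta\in\mathbb N$,
\[
\frac1\delta\Big(1-\frac{8\pi^2\sqrt\alpha}{\delta}\Big)\le\wid(\mI_\delta,\alpha)\le\frac1\delta .
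\]
\item \emph{(Swap).} For binary labels, swap multicalibration with error $\alpha\to0$ has worst-case width $\Theta(1/\alpha)$.
\item \emph{(Smooth).} For fixed $l\ge2$ and $\alpha\to0$,
\[
\wid(\mL,\alpha)=\Omega\Big(\big(\alpha\sqrt{\ln(1/\alpha)}\big)^{-2(l-1)/(l+3)}\Big).
\]
For binary labels, $\wid(\mL,\alpha)=O(\alpha^{-1/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(Full).} The upper bound is Theorem~\ref{thm:upper}. For the lower bound, use the staircase example with $N=1/\delta$. For $p$ in the $j$th bin, define
\[
R_x(p)=2\sgn(t-j)+z_j=2\cdot\one[t>j]+2\cdot\one[t>j-1]-2+c_j^+-c_j^- .
\]
This is at least $1$ to the left of bin $t$, equal to $z_t$ on it, and at most $-1$ to its right. Hence
\begin{equation}\label{eq:full}
\E\big[|\z_\bt|\cdot|f-\fs|\big]\le\E[R_\x(f)(\y-f)].
\end{equation}
On each bin, $R_x$ is a combination of members of $\mC$ whose coefficients have total absolute value at most $8$. So the right side of \eqref{eq:full} is at most $8N\alpha$. Lemma~\ref{lem:stair} now gives $1-r/N\le8\pi^2N\sqrt\alpha$.

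\medskip\noindent\emph{(Swap).} Under swap multicalibration, the right side of \eqref{eq:full} is at most $8\alpha$. Taking $N=2r$ gives $\alpha=\Omega(1/r)$. Conversely, take a $(\mC,\mI_\delta,\delta^2/2)$-multicalibrated predictor of width $1/\delta$, and move each prediction to the midpoint of its bin. The swap error of the result is at most $\delta$.

\medskip\noindent\emph{(Smooth, lower bound).} Here constants may depend on $l$. Let $m$ be a large integer, $D=l-1$ and $N=m^D$. Take $\bt_1,\dots,\bt_D$ independent and uniform on $[\frac1{2l},\frac1l]$, and let $\bt_l=1-\sum_{i\le D}\bt_i$. The functions
\[
\psi_n(p)=\frac{e_1-e_l}{\sqrt2}\prod_{i=1}^D\sqrt2\cos(2\pi l\,n_ip_i),\qquad n\in[m]^D,
\]
are orthonormal under $\bt$, bounded by $O(1)$, and $O(m)$-Lipschitz. Use them in the example of Section~\ref{sec:rigid}, with $\kappa=1/10$ and $a=a_0/(m\sqrt{N\ln N})$ for a small constant $a_0$.

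We first check that $\beta\le N^{-10}$. A point $z$ is good if $F_z$ and its first partial derivatives are bounded on $\Delta_l$ by a small enough constant $\tau$. At a fixed $p$, each coordinate of these is a sum of $N$ independent centered terms of size $O(am)$. By Hoeffding's inequality, it exceeds $\tau/2$ in absolute value with probability at most $2N^{-\Omega(1/a_0^2)}$. The first and second derivatives of $F_z$ are always $O(N^3)$. So a union bound over a net of mesh $N^{-4}$ proves the claim, once $a_0$ is small.

Since $M=O(\sqrt N)$, the term $2\beta M^2$ is negligible compared with $a^2N$. Since $1/(4\pi^2)>\kappa^2$, Lemma~\ref{lem:rigid} gives $V(f)=\Omega(a^2N)$ for every $f$ of width at most $N/2$.

On the other hand, $\frac12(1,\dots,1)+\psi_n/(C'm)$ lies in $\mL$ for a large constant $C'$. So by \eqref{eq:audit}, smooth multicalibration gives $V(f)=O(\alpha(1+aNm))=O(\alpha aNm)$. Therefore
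\[
\alpha=\Omega(a/m)=\Omega\big(m^{-(D+4)/2}/\sqrt{\ln m}\big).
\]
Choosing $m$ to be a small constant times $(\alpha\sqrt{\ln(1/\alpha)})^{-2/(D+4)}$ contradicts this bound. For that $m$, the width must exceed $m^D/2$.

\medskip\noindent\emph{(Smooth, upper bound).} Let $m=\lceil\alpha^{-1/2}\rceil$, and let $w_0,\dots,w_m$ be the piecewise linear hat functions at the points $i/m$. As in the proof of Theorem~\ref{thm:upper}, we may assume that $\Pr[\bu\notin A]>0$. That proof gives a randomized predictor $f$ of width $m+1$, with a generic first score, whose error for these weights under $\mD'$ is at most $\alpha/(2m+2)$.

Round $f$ at random to an adjacent multiple $\hat f$ of $1/m$, preserving its mean. For $w\in\mL$, let $\bar w=\sum_iw(i/m)w_i$, so that $\E[w(\hat f)\mid f]=\bar w(f)$. Under $\mD'$,
\[
\E[c\,w(\hat f)(\y-\hat f)]=\E[c\,\bar w(f)(\y-f)]+\E\big[c\,(w(\hat f)-w(f))(f-\hat f)\big].
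\]
The first term is at most $\alpha/2$ in absolute value, and the second is at most $\E[(f-\hat f)^2]\le\alpha/4$. Applying Lemma~\ref{lem:purify} to $\hat f$ completes the proof.
\end{proof}

\end{document}
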